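# A Short Proof of the BanditPAM++ Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

$k$-medoids clustering summarizes a dataset by $k$ of its own points, and its cost is usually measured in distance evaluations. The main theorem on BanditPAM++ (Tiwari et al., 2023) states that this randomized algorithm reproduces the output of the classical PAM heuristic with probability $1-o(1)$, using $O(n\log kn)$ distances in expectation. The existing proof bounds the cost of each arm and imports an extreme-value calculation to add up these bounds. We give a shorter proof based on two observations. First, the cost can be counted *by round*: early rounds are shared by all steps, and late rounds occur only because of near ties. Second, for Gaussian arm means, shifting one coordinate gives an exact formula for the expected number of near-optimal arms. The proof takes about a page and treats BUILD and SWAP together. Its only cited ingredient is Hoeffding's comparison of sampling with and without replacement. We also recover the instance-wise bound with its constants. Three details of the printed result need correction, and we show by example that each correction is necessary.

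## 1 Introduction

Given points $\mathcal X=\{x_1,\dots,x_n\}$ and a dissimilarity $d$, the $k$-medoids problem asks for a set $\mathcal M\subset\mathcal X$ of size $k$ with small loss

$$
L(\mathcal M)=\sum_{s=1}^n\min_{m\in\mathcal M}d(m,x_s).
$$

The standard heuristic, Partitioning Around Medoids (PAM) [4], examines on the order of $n^2$ distances. BanditPAM [2] replaces each of PAM's exhaustive searches by a best-arm identification problem. BanditPAM++ [1] also lets one distance update $k$ arms, and reuses one random ordering of the data in every search. Theorem 4 of [1] asserts that the resulting algorithm agrees with PAM with high probability, at expected cost $O(n\log kn)$.

Agreement with PAM follows from a standard confidence-interval argument. The harder part is the cost, because a candidate that nearly ties with the best one may need all $n$ of its distances. The proof in [1] first obtains a sum of truncated inverse squared gaps. When small gaps are possible, it refers to Bagaria et al. [3] to evaluate this sum. That calculation locates the minimum of $n$ Gaussians, derives an asymptotic law for a gap, and estimates an integral over three separate ranges. The BUILD phase is delegated to [2].

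**Contributions:** We prove the theorem with the usual elimination lemma, one change of variables, and the inequality $\sum_{t\le n}t^{-1/2}\le2\sqrt n$. The argument does not pass through an instance-wise bound and never locates the best mean. It needs no separate theorems for virtual arms, the shared permutation, or BUILD. It gives an explicit bound for every $n$ and allows the Gaussian means to have different expectations. The instance-wise bound, Theorem 3 of [1], follows as a by-product.

## 2 Related Work

The elimination rule descends from Hoeffding races [6] and successive elimination [7]. Our Lemma 1 is the standard analysis of that rule, also used in [1, 2, 3], and we claim no novelty for it. Updating $k$ swaps from one distance is the FastPAM1 idea of Schubert and Rousseeuw [5].

The closest earlier work is [1] together with the Gaussian-prior appendix of [3]. A related Gaussian bound for nearest neighbors appears in [9]. OneBatchPAM [8] uses a single batch of $O(\log n)$ reference points for an entire local search and pays for that batch once. We count the early rounds in the same way. The guarantee in [8] concerns a different algorithm and depends on a minimum gap, so it does not handle near ties.

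Perturbing one coordinate to control near ties is familiar from the isolation lemma [11] and from follow-the-perturbed-leader [12]. The Gaussian change of variables is the one-dimensional Cameron–Martin formula, which is used in a bandit analysis in [13, Appendix G.3]. Near-maxima have their own literature, including [14] for independent variables and [15, 16] for dependent Gaussians. We claim no priority for identity (4) below. Our contribution is to combine it with a round-by-round count, which removes the extreme-value calculation.

## 3 Preliminaries and Background

**Notation:** Let $1\le k<n$. The dissimilarity $d$ is an arbitrary real function, which we view as a matrix with entries $d(x_i,x_s)$. Put $d(\mathcal M,s)=\min_{m\in\mathcal M}d(m,x_s)$ and $d(\emptyset,s)=0$. Throughout,

$$
\delta=\frac1{kn^3},\qquad \ell=\log\frac1\delta\le3\log kn .
$$

**PAM:** A *step* starts from a medoid set $\mathcal M$. Its *candidates* are the indices $i$ with $x_i\notin\mathcal M$. An *arm* $a$ is a possible move from $\mathcal M$ to a set $\mathcal M_a$. In a BUILD step, candidate $i$ has one arm, which adds $x_i$. In a SWAP step it has $k$ arms, each exchanging $x_i$ for one medoid. (One may also list the current medoids as SWAP candidates, as [1] does, without changing our proofs.) Define

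$$
g_a(s)=d(\mathcal M_a,s)-d(\mathcal M,s),\qquad \mu_a=\frac1n\sum_{s=1}^n g_a(s).
$$

PAM selects the arm $a^*$ of least mean, breaking ties in a fixed order. It performs $k$ BUILD steps and then at most $T$ SWAP steps, stopping if a SWAP step has $\mu_{a^*}\ge0$. We write $i^*$ for the candidate that owns $a^*$. The *gap* of candidate $i$ is

$$
\Delta_i=\min_{a\text{ an arm of }i}\mu_a-\mu_{a^*}.
$$

**Sampling without replacement:** We use Theorem 4 of Hoeffding [10]. If $Y$ and $Y'$ are sums of $t$ uniform draws from a finite list of reals, without and with replacement respectively, then $E\varphi(Y)\le E\varphi(Y')$ for every continuous convex $\varphi$.

## 4 The BanditPAM++ Algorithm

One uniform permutation $\pi$ of $\{1,\dots,n\}$ is drawn independently of the data and used in every step. Each candidate has a known parameter $\sigma_i$, determined by the dataset and $\mathcal M$. Set

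$$
\hat\mu_a(t)=\frac1t\sum_{u\le t}g_a(\pi(u)),\qquad C_i(t)=\sigma_i\sqrt{\ell/t}.
$$

> **Algorithm 1** (one BUILD or SWAP step)
>
> 1. Let $S$ be the set of all candidates.
> 2. For rounds $t=1,\dots,n$, as long as $|S|>1$:
>    - Compute $\hat\mu_a(t)$ for every arm $a$ of every $i\in S$.
>    - Let $U$ be the least of their upper bounds $\hat\mu_a(t)+C_i(t)$.
>    - Keep $i$ in $S$ exactly when one of its arms has $\hat\mu_a(t)-C_i(t)\le U$.
> 3. In a BUILD step with $|S|=1$, select the remaining arm. Otherwise compute the exact means of the arms of $S$ and apply PAM's rule to them.

**Cost:** All the values $g_a(s)$ for candidate $i$ are determined by $d(x_i,x_s)$ and the two medoids closest to $x_s$, since a move deletes at most one medoid. As in [1], the identities of these two medoids are treated as cached. A round therefore costs at most $|S|+2$ distances.

Line 3 is free after $n$ rounds, when the running means are exact. Otherwise only one candidate remains. Thus line 3 costs nothing in BUILD and at most $3n$ in SWAP. Computed distances are cached, so a whole run never costs more than $n^2$.

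## 5 Analysis of the Algorithm

We state the results here and prove them in Appendix A. We assume throughout that the observations are sub-Gaussian: in each step under consideration, every arm $a$ of candidate $i$ satisfies

$$
\frac1n\sum_{s=1}^n e^{\lambda(g_a(s)-\mu_a)}\le e^{\lambda^2\sigma_i^2/4}\qquad\text{for all }\lambda\in\mathbb R. \tag{1}
$$

**Lemma 1.** *Fix the dataset and the medoid set of a step. Outside an event of probability at most $2/n$ for SWAP, or $2/(kn)$ for BUILD, Algorithm 1 never discards $i^*$ and selects $a^*$, and every candidate $i$ that survives round $t$ satisfies*

$$
\Delta_i\le2(\sigma_i+\sigma_{i^*})\sqrt{\ell/t}.
$$

Intuitively, only near ties can keep a step running. To count them, fix a scale $\gamma>0$ and put

$$
Q(x)=\#\{i\ne i^*:\Delta_i\le\gamma x\},\qquad K=e^{\sqrt{2\log kn}}=n^{o(1)}.
$$

**Lemma 2.** *If the arm means of a step are independent Gaussians with variance $\gamma^2$ and arbitrary expectations, then*

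$$
E\,Q(x)\le Kx\qquad\text{for }0\le x<1. \tag{2}
$$

Lemma 1 alone gives the guarantee for a single step.

**Theorem 1.** *From any fixed medoid set, a SWAP step selects the optimal swap with probability at least $1-2/n$. Its number $M$ of distance computations satisfies*

$$
E[M]\le5n+\sum_{i\ne i^*}\min\left[\frac{12}{\Delta_i^2}(\sigma_i+\sigma_{i^*})^2\log kn+1,\ n\right],
$$

*where a term with $\Delta_i=0$ is read as $n$.*

This implies the bound in Theorem 3 of [1], which has $6n$ and $3n$ in place of $5n$ and $n$, and an additional term for $i^*$. The main theorem follows directly from the two lemmas.

**Theorem 2 (main theorem).** *Suppose (1) holds at each step of PAM. Then BanditPAM++ returns the same medoids as PAM with probability at least $1-2(T+1)/n$.*

*Suppose also that, at each step of PAM, all $\sigma_i\le\sigma$ and one of the following holds:*

- *(a) $\Delta_i\ge\gamma$ for all $i\ne i^*$;*
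- *(b) the dataset is random and, given that PAM reaches the step, the arm means are independent Gaussians with variance $\gamma^2$.*

*Then, with $b=16\sigma^2\ell/\gamma^2$, the total number of distance computations satisfies*

$$
E[M_{\rm total}]\le(b+5T+3)\,n+8(k+T)K\sqrt{bn}.
$$

*In particular, for fixed $k$, $T$ and $\sigma/\gamma$, the success probability is $1-o(1)$ and $E[M_{\rm total}]=O(n\log kn)$.*

**Note on assumptions:** The constant cap $T$ and the bound $\sigma$ are assumptions of [1]. Conditions (a) and (b) correspond to the two cases in its proof of Theorem 4. We depart from the printed text in three places, each time following what that proof uses. Appendix B shows that the literal alternatives are false.

1. *Final selection.* The pseudocode of [1] returns the empirically best arm as soon as one candidate remains, whereas its proof goes on to separate that candidate's arms. Line 3 separates them by finishing one row. Sampling until a single arm passes the test would also work: on the event of Lemma 1, it selects the same arm using a subset of the same distances.
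2. *Normalization.* The proof in [1] uses failure probability $2\delta$ for every arm's interval of radius $\sigma_i\sqrt{\ell/t}$. This corresponds to the exponent in (1). With the more common exponent $\lambda^2\sigma_i^2/2$, the radius must be multiplied by $\sqrt2$. Appendix B.2 shows that the constant $12$ still holds in that case.
3. *Distribution of the means.* The text of [1] cites [3] for sub-Gaussian means, but the cited result concerns i.i.d. Gaussian means. Condition (b) includes that case.

**Complexity in $k$:** Fix $T$ and $\sigma/\gamma$ and let $k$ grow. If (a) holds at every step, the term containing $K$ is absent, and the cost is $O(n\log kn)$ uniformly in $k$.

Under (b), the SWAP phase obeys the same bound with $T$ in place of $k+T$, so it too costs $O(n\log kn)$ uniformly in $k$. This is the only phase counted in the proof in [1]. With BUILD included, we obtain $O(n\log kn)+kn^{1/2+o(1)}$. This is $O(n\log kn)$ for $k\le n^{1/2-\varepsilon}$, and it improves on the $O(kn\log n)$ BUILD cost quoted in [1].

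## 6 Conclusions and Limitations

The cost of BanditPAM++ consists of $O(\log kn)$ shared columns of the distance matrix, $O(n)$ distances per swap, and a remainder controlled by near ties. Conditions (a) and (b) are idealizations, but the proof uses them only through (2). Any other data model satisfying (2) obeys the same bound.

We count distance evaluations, not arithmetic operations. Charging for the nearest-medoid tables, which [1] treats as cached, adds at most $(k+T)n$ distances. A cache restricted to the first $\lfloor b\rfloor+1$ columns affects only the contribution of the failure event, by a factor $O(k+T)$.

## Appendix A: Proofs of Lemmas 1 and 2 and Theorems 1 and 2

**Proof of Lemma 1.** Hoeffding's comparison and (1) give $Ee^{\lambda t(\hat\mu_a(t)-\mu_a)}\le e^{t\lambda^2\sigma_i^2/4}$. Markov's inequality with $\lambda=\pm2\varepsilon/\sigma_i^2$ yields, for each sign,

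$$
P\big(\pm(\hat\mu_a(t)-\mu_a)\ge\varepsilon\big)\le e^{-t\varepsilon^2/\sigma_i^2}\qquad(\varepsilon\ge0). \tag{3}
$$

If $\sigma_i=0$, the estimate is exact and (3) is not needed.

Let $G$ be the event that $|\hat\mu_a(t)-\mu_a|\le C_i(t)$ for all arms and all $t\le n$. It fails with probability at most $2\delta n$ times the number of arms. There are at most $kn$ arms in SWAP and $n$ in BUILD, which gives the stated probabilities.

On $G$, every upper bound is at least $\mu_{a^*}$, and the lower bound of $a^*$ is at most $\mu_{a^*}$. So $i^*$ is never discarded, and line 3 selects $a^*$. If $i$ survives round $t$, one of its arms satisfies

$$
\mu_a-2C_i(t)\le U\le\mu_{a^*}+2C_{i^*}(t),
$$

which is the claimed bound on $\Delta_i$. ∎

**Proof of Lemma 2.** Write $\mu_a=c_a-\gamma Z_a$ with independent standard Gaussians $Z_a$. Ties have probability zero. Arm $a$ is within $\gamma x$ of the best mean exactly when it is the best arm after $Z_a$ is replaced by $Z_a+x$. This replacement multiplies the joint density at $z$ by $e^{xz_a-x^2/2}$. Hence

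$$
P(\mu_a-\mu_{a^*}\le\gamma x)=E\big[\mathbf 1\{a^*=a\}\,e^{xZ_a-x^2/2}\big].
$$

Summing over $a$ gives

$$
E\,\#\{a:\mu_a-\mu_{a^*}\le\gamma x\}=E\,e^{xZ_{a^*}-x^2/2}. \tag{4}
$$

The left side is at least $1+EQ(x)$. By convexity, $e^{xz}\le1+xe^z$ for $0\le x\le1$, so $EQ(x)\le x\,Ee^{Z_{a^*}}$. Finally, for $p=\sqrt{2\log kn}\ge1$, Jensen's inequality gives

$$
Ee^{Z_{a^*}}\le\Big(\sum_aEe^{pZ_a}\Big)^{1/p}\le(kn)^{1/p}e^{p/2}=K.\qquad∎
$$

**Proof of Theorem 1.** On $G$, a candidate $i\ne i^*$ takes part in round $t+1$ only if $t\le4(\sigma_i+\sigma_{i^*})^2\ell/\Delta_i^2$, and it needs no new distances in line 3. Since $\ell\le3\log kn$, its cost is at most its term in the sum. The row of $i^*$ and the distances to the two closest medoids cost at most $3n$. The failure of $G$ contributes at most $(2/n)n^2=2n$ to the expectation. ∎

**Proof of Theorem 2.** Condition on the dataset. The medoid sets visited by PAM are then fixed, so Lemma 1 applies to each of them. Its conclusions hold for all of them except with probability

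$$
k\cdot\frac2{kn}+T\cdot\frac2n=\frac{2(T+1)}n .
$$

When they hold, induction on the steps shows that BanditPAM++ makes exactly PAM's moves. No independence between steps is used, so sharing $\pi$ is harmless. This proves the first claim.

On the same event, we count the cost of the rounds.

*Early rounds.* The first $\lfloor b\rfloor+1$ rounds of all steps read the same columns of the distance matrix. Together they cost at most $(b+1)n$.

*Late rounds.* Fix a step of PAM and an integer $t>b$. By Lemma 1, every survivor of round $t$ has gap at most $4\sigma\sqrt{\ell/t}=\gamma\sqrt{b/t}$. Thus round $t+1$ occurs only if $Q=Q(\sqrt{b/t})\ge1$, and it then costs at most $Q+3\le4Q$.

Set $Q=0$ for a step that PAM does not reach. Under (a) we have $Q=0$ as well, and under (b) Lemma 2 applies. So the late rounds of one step contribute at most

$$
\sum_{b<t<n}4K\sqrt{b/t}\le8K\sqrt{bn}
$$

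to the expectation. There are at most $k+T$ steps.

Line 3 adds at most $3Tn$, and the failure event contributes at most $\frac{2(T+1)}{n}\,n^2$. The four contributions sum to the stated bound. ∎

## Appendix B: Assumptions and Violations

This appendix justifies the note in Section 5. It is not used in Appendix A. We use Hoeffding's lemma [10] in the following form: a variable confined to an interval of length $w$ satisfies (1) with parameter $w/\sqrt2$.

### B.1 The last candidate's arms must be separated

Let $k=2$ and $n=3h+1$. Divide the columns into sets $A_1,A_2,A_3$ of size $h$ and one further column $z$. The two medoids have rows $-\mathbf 1_{A_1}$ and $-\mathbf 1_{A_2}$. One candidate has row $-2\cdot\mathbf 1_{A_3}$, and all other rows are zero. Form two datasets by adding $z$ to $A_1$ or to $A_2$.

In each dataset, the unique best swap brings in the special candidate and retains the medoid whose set contains $z$. Every other candidate has gap at least $1/4$, and $\sigma_i=3$ is valid. By Lemma 1, with probability $1-o(1)$ a single candidate remains after $O(\log n)$ rounds, before column $z$ is read. A rule that stops at that point gives the same answer on both datasets. It therefore errs with probability at least $1/2-o(1)$ on one of them.

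### B.2 The radius must match the normalization

Suppose the exponent in (1) is $\lambda^2\sigma_i^2/2$ but the radius is unchanged. Let $k=1$ and $n=h^5$, and divide the columns into $q=h^4$ blocks of size $h$. Use the following rows:

- one zero row, with $\sigma_i=0$;
- for each block $A$, the row $0.01-\mathbf 1_A$, with $\sigma_i^2=1/(2\log(q-1))$;
- all remaining rows constant at $0.01-1/q$, with $\sigma_i=1$.

These parameters are valid by the Kearns–Saul inequality [17]: for a Bernoulli variable $X$ with mean $p<1/2$,

$$
Ee^{\lambda(X-p)}\le\exp\frac{(1-2p)\lambda^2}{4\log((1-p)/p)}\qquad(\lambda\in\mathbb R).
$$

Run BUILD, or run SWAP from a row of the third kind. In both cases the observations are the row entries up to a common constant. For large $n$, the zero row is best and every other gap exceeds $0.009$.

With probability $(h-1)/(n-1)\sim n^{-4/5}$, the first two columns lie in one block. That block's row then has upper bound $-0.99+\sqrt{15/16}+o(1)<0$ in round 2, so the best row is discarded. This probability is much larger than $2/n$.

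On this event, a row of the third kind can be discarded only if some block row's estimate falls more than $\sqrt{\ell/t}$ below its mean. By (3) with parameter $1/\sqrt2$, the unconditional probability of any such deviation is at most $n^2e^{-2\ell}=n^{-4}$. Without such a deviation, all these rows are read in full. The expected cost of the step is therefore $\Omega(n^{6/5})$.

**The corrected radius.** If $s_i$ is the parameter in the $\lambda^2s_i^2/2$ convention, run Algorithm 1 with $\sigma_i=\sqrt2s_i$. Theorem 2 applies as stated. To retain the constant $12$ in terms of the $s_i$, we sharpen one step in the proof of Theorem 1.

Put $\rho=\sigma_i+\sigma_{i^*}$ and $H=\rho^2/\Delta_i^2$. We may assume $\rho,\Delta_i>0$, since Theorem 1 already covers the other cases. By Hölder's inequality, $g_a-g_{a^*}$ satisfies (1) with parameter $\rho$. On $G$, candidate $i$ survives round $t$ only if one of its arms has $\hat\mu_a(t)-\hat\mu_{a^*}(t)\le\rho\sqrt{\ell/t}$. By (3), this inequality holds for some arm with probability at most

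$$
k\exp\Big(-\big(\sqrt{t/H}-\sqrt\ell\big)_+^2\Big)\le(kn)^{3/2}e^{-t/(3H)},
$$

where we used $(u-v)_+^2\ge u^2/3-v^2/2$ for $u,v\ge0$. For $kn\ge8$, the contribution of $i$ on $G$ to the expected cost is thus at most

$$
1+\int_0^\infty\min\big[1,(kn)^{3/2}e^{-t/(3H)}\big]\,dt=1+3H\big(\tfrac32\log kn+1\big)\le1+\frac{12(s_i+s_{i^*})^2}{\Delta_i^2}\log kn .
$$

For $kn<8$, the bound of [1] is at least $7n\ge n^2$ and holds trivially.

### B.3 Sub-Gaussian means are not sufficient

Let $k=1$ and $d(x_i,x_s)=V_i+(-1)^s$, with independent $V_i$ uniform on $[0,1]$. The BUILD means are i.i.d. and bounded, hence sub-Gaussian, and $\sigma_i=\sqrt2$ is valid.

The estimates of candidates $i$ and $j$ always differ by exactly $V_i-V_j$. Therefore no candidate with $V_i\le\sqrt{\ell/n}$ is ever discarded. If there are $N$ such candidates, the step costs at least $n(N-1)$ distances. For large $n$ we have $EN=\sqrt{n\ell}$, so the expected cost is $\Omega(n^{3/2}\sqrt{\log n})$. This is the order of the upper bound recorded in [3] for uniform means.
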